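# The Exact Price of Finishing on Time in Multi-Armed Bandits with Budget Constraint and Variable Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit problem with budget constraint and variable costs (MAB-BV), the number of pulls needed to spend the budget $B$ is random. For a fixed instance, Ding et al. (2013) give logarithmic bounds on both the regret and the excess of this stopping time over that of the best arm. We determine how far the two guarantees can be made uniform over instances. Call an algorithm *$\varepsilon$-punctual* if, on every instance, its expected stopping time is at most $1+\varepsilon$ times $B$ divided by the expected cost of the best arm. Fix $K\ge2$ arms, with possibly dependent rewards and costs in $[0,1]$ and expected costs at least a fixed $\lambda\le 1/3$. For $\ln B/\sqrt B\le\varepsilon\le(\ln B)^{-9}$, we prove that the smallest worst-case regret of an $\varepsilon$-punctual algorithm is, as $B\to\infty$,

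$$(1+o(1))\,\frac{1+1/\lambda}{2}\sqrt{\frac{(K-1)B}{e\,\varepsilon}} .$$

The lower bound allows the algorithm to know $\lambda$. The matching algorithm does not use $\lambda$, and has $O(\ln B)$ regret on each fixed instance. When $\varepsilon$ is below a small constant times $\sqrt{K/B}$, no algorithm is $\varepsilon$-punctual. We also find the exact constant for fixed costs.

## Introduction

Budgeted bandits model sequential decisions that must be paid for, such as bidding for impressions or renting virtual machines. Tran-Thanh et al. (2010) studied the case of fixed costs (MAB-BF). Ding et al. (2013) introduced variable costs, and proposed the algorithms UCB-BV1 and UCB-BV2. Their analysis has two conclusions for an instance with a unique best arm. The regret is $O(\ln B)$ (their Theorem 1), and the expected stopping time is within $O(\ln B)$ of that of the best arm (their Lemma 2).

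The first conclusion has since been sharpened and generalized (Xia et al. 2015; Cayci, Eryilmaz, and Srikant 2020; Heyden et al. 2024). It also has a uniform counterpart: regret $\tilde O(\sqrt B)$ is attainable whatever the gaps between the arms (Badanidiyuru, Kleinberg, and Slivkins 2018). The second conclusion has served as a proof device. Yet the stopping time is the duration of the campaign. A low bid may be almost as profitable per dollar as a high bid, while taking a hundred times longer to spend the money. Regret barely distinguishes the two bids, but an advertiser does.

We therefore ask for the best regret of an algorithm that, in expectation, never takes much longer than the best arm would. A player who knows the distributions meets this requirement with bounded regret, so any larger price is a price of learning. For fixed $K\ge2$ and a fixed floor $\lambda\le1/3$ on the expected costs, we obtain the following.

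- Whenever $\varepsilon\to0$ and $\varepsilon B\to\infty$, every $\varepsilon$-punctual algorithm has worst-case regret at least the expression in the abstract (Theorem 1).
- For $B\ge 2K$ and $\varepsilon B<\sqrt{KB}/23-1$, there is no $\varepsilon$-punctual algorithm (Theorem 2).
- For $\ln B/\sqrt B\le\varepsilon\le(\ln B)^{-9}$, an algorithm that does not know $\lambda$ attains the lower bound, including its constant (Theorem 3).

Two lines of work are close to ours. In bandits with knapsacks (Badanidiyuru, Kleinberg, and Slivkins 2018), time can be a second resource, but its limit is announced in advance. Our limit depends on the unknown best arm.

The closer line concerns trade-offs between worst-case criteria. For bandits with cost subsidy over $T$ rounds, Sinha et al. (2021) show that the sum of a quality regret and a cost regret is $\Omega(K^{1/3}T^{2/3})$, and match this up to a factor $\sqrt{\ln T}$. Our exponents arise from the same tension. We borrow the shape of their hard family, and their rule of committing to the least costly arm among those that may be best. Lattimore (2015) characterizes the frontier of worst-case regrets against individual arms up to constant factors, using handicapped indices. Chen and Lu (2026) characterize the trade-off between regret and the variability of pull counts up to logarithmic factors.

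These works leave the leading constants undetermined. We obtain the exact constant along our frontier, for any fixed number of arms and with unknown random costs. We are not aware of an earlier trade-off between regret and stopping time in budgeted bandits.

## Problem Setup

There are $K\ge2$ arms. Successive pulls of arm $i$ return i.i.d. pairs $(r,c)\in[0,1]^2$ with means $(\mu_i^r,\mu_i^c)$. The reward and cost of one pull may be dependent. Let $\mathcal P_\lambda$ be the set of instances with $\min_i\mu_i^c\ge\lambda$. Ding et al. (2013) restrict costs to multiples of $1/m$. Our results hold with or without this restriction, since the lower bounds for variable costs use only the costs $0$ and $1$.

An algorithm $a$ may know $B$ and may randomize. It pulls arms until the total cost exceeds $B$. The stopping time $t_a(B)$ is the number of pulls before the overflowing one, and $R_a$ is the total reward of those pulls. The regret is $R^*-E[R_a]$, where $R^*$ is the optimal expected reward when the distributions are known.

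Write $\rho_i=\mu_i^r/\mu_i^c$, $\rho^*=\max_i\rho_i$ and $\Delta_i=\rho^*-\rho_i$. An arm is *optimal* if $\Delta_i=0$. We call an arm *faster* than another if its expected cost is larger, since it then spends the budget in fewer pulls.

An algorithm is *$\varepsilon$-punctual* on $\mathcal P_\lambda$ at budget $B$ if, for every instance in $\mathcal P_\lambda$ and every optimal arm $i^*$,

$$E[t_a(B)]\le(1+\varepsilon)\frac{B}{\mu_{i^*}^c}.\tag{1}$$

Always pulling $i^*$ takes $B/\mu_{i^*}^c+O(1)$ pulls in expectation. Our lower bounds use (1) only on instances with a unique optimal arm.

Throughout, $K$ and $\lambda\in(0,1/3]$ are fixed and $B\to\infty$. Unless an instance is explicitly fixed, asymptotic estimates are uniform over $\mathcal P_\lambda$. We write

$$G(\lambda)=\frac{1+1/\lambda}{2}.$$

## Algorithms

Our algorithm, Race-Test-Commit (RTC-BV), uses two forms of successive elimination (Even-Dar, Mannor, and Mansour 2006). Each call uses only its own samples. Let $\omega(k)=\sqrt{\ln(Bk)/k}$.

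**Race$(S,n)$** runs $n$ cycles, each of which pulls every remaining arm of $S$ once. After cycle $k$, an arm with average reward $\bar r$ and average cost $\bar c$ is given the interval

$$\left[\frac{(\bar r-\omega(k))^+}{\bar c+\omega(k)},\ \frac{\bar r+\omega(k)}{(\bar c-\omega(k))^+}\right],$$

where division by zero gives $+\infty$. An arm is removed if its upper endpoint is below another remaining arm's lower endpoint. The call returns the survivors.

**Fast$(S)$** cycles through the remaining arms of $S$ until it is interrupted. After cycle $k$, it removes each arm whose average cost is more than $2\omega(k)$ below the largest remaining average cost.

The parameters are

$$u=(\ln B)^2,\quad \gamma=u^{-2},\quad \eta=(\ln B)^{-1/2},\quad n_0=\lceil\varepsilon B/u\rceil,\quad n_1=\lceil\varepsilon Bu\rceil .$$

**Algorithm 1 RTC-BV** (input: $B$ and $\varepsilon$)

1. Set $A=\text{Race}(\{1,\dots,K\},n_0)$, and let $\hat c_i$ be the average cost of $i\in A$ in this race. Let $\hat\lambda$ be $\min_{i\in A}\hat c_i$ clipped to $[\gamma,1/3]$. Let $F=\{i\in A:\hat c_i\ge\max_{j\in A}\hat c_j-\gamma\}$.
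2. Run $\text{Fast}(A)$ for $\lceil B/u\rceil$ pulls.
3. Set $C=\text{Race}(F,n_1)$, and let $M$ be the largest final lower endpoint of an arm in $C$.
4. Set $\hat G=G(\hat\lambda)$, $x=\max\{1,M\}$, $\sigma^2=x(1+x)$, and
$$\delta=(1+\sqrt\eta)\,\hat G\sqrt{\frac{K-1}{\varepsilon B}},\qquad \ell=M+\frac\delta2,\qquad b=\frac{\sigma^2}{2\delta}.$$
Test each arm of $A\setminus F$ by pulling it and summing $r-\ell c$ over these pulls. The arm *fails* as soon as the sum is below $-b$. It *passes* if it completes $n_1$ pulls without failing.
5. If some arm passed, replace $C$ by $\text{Race}(A,n_1)$.
6. Run $\text{Fast}(C)$ until the budget is exhausted.

Two steps account for the exact constant.

- Step 4 is a truncated one-sided sequential probability ratio test (Wald 1945). An arm whose ratio exceeds $M$ by $z\delta$, with $z\ge1/2$, fails with probability at most about $e^{1/2-z}$. The resulting loss per unit of budget, $z\delta e^{1/2-z}$, is largest at $z=1$, where it equals $\delta/\sqrt e$.
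- Step 2 saves time in advance. If the optimal arm is noticeably slower than the fastest plausible arm, this step puts the algorithm ahead of schedule. The saving pays for the careful comparison in Step 5.

## Regret Analysis

The analysis has to overcome two difficulties. First, the right-hand side of (1) is discontinuous in the instance. Committing to a slow arm that is only marginally suboptimal costs almost no reward, but causes a delay linear in $B$. Second, an exact constant leaves no room for the usual confidence intervals at the critical gap $\delta$. We use them only at other scales, and analyze the test separately.

### Regret and Stopping Time as Weighted Counts

Let $T=t_a(B)+1$, and let $N_i$ be the number of pulls of arm $i$ among these $T$ pulls. For an optimal arm $i^*$, define the *loss* and the *delay* by

$$X=\sum_i\mu_i^c\Delta_iN_i,\qquad Y=\sum_i(\mu_{i^*}^c-\mu_i^c)N_i .$$

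**Lemma 1.** *For every algorithm and every instance in $\mathcal P_\lambda$, we have $P(T>n)\le e^{-\lambda^2n/2}$ for integers $n\ge2B/\lambda$. Moreover,*

$$\big|R^*-E[R_a]-E[X]\big|\le\rho^*+1,\qquad \big|\mu_{i^*}^cE[t_a(B)]-B-E[Y]\big|\le1.\tag{2}$$

*Proof.* Continue pulling arbitrarily after time $T$. If $T>n$, the first $n$ costs sum to at most $B$, while each has conditional mean at least $\lambda$. The Azuma–Hoeffding inequality gives the tail bound.

Thus $T$ is an integrable stopping time. By optional stopping, $\sum_i\mu_i^cE[N_i]$ is the expected cost of the $T$ pulls, so it lies in $(B,B+1]$. Likewise, their expected reward is $\rho^*\sum_i\mu_i^cE[N_i]-E[X]$. Removing the last reward gives

$$\rho^*B-1\le E[R_a]+E[X]\le\rho^*(B+1).$$

This holds for every policy, and $X=0$ for the policy that always pulls $i^*$. Hence $R^*$ lies in the same interval, which proves the first inequality of (2). The second follows from $\mu_{i^*}^cE[T]=\sum_i\mu_i^cE[N_i]+E[Y]$. □

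### Lower Bounds

We use the change-of-measure inequality of Kaufmann, Cappé, and Garivier (2016, Lemma 1). Suppose that two instances differ only in arm $j$, whose laws $Q$ and $Q'$ are mutually absolutely continuous. Then every event $H$ determined by the history up to time $T$ satisfies

$$E[N_j]\,\mathrm{KL}(Q\|Q')\ge\mathrm{kl}\big(P(H),P'(H)\big),\tag{3}$$

where $\mathrm{kl}$ is the binary relative entropy, and $E$ and $P$ refer to the first instance.

**Theorem 1.** *Let $\varepsilon\to0$ and $\varepsilon B\to\infty$. Every algorithm that is $\varepsilon$-punctual on $\mathcal P_\lambda$, even one that knows $\lambda$, has regret at least*

$$(1-o(1))\,G(\lambda)\sqrt{\frac{(K-1)B}{e\,\varepsilon}}$$

*on some instance in $\mathcal P_\lambda$.*

*Proof.* Put $G=G(\lambda)$, $\rho=(1/\lambda-1)/2\ge1$ and $d=G\sqrt{(K-1)/(\varepsilon B)}$. Then $d\to0$ and

$$1+\rho=1/\lambda-\rho=G .$$

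Let $\pi=\lambda(G+d)$, which is less than $1$ for large $B$. For $z>0$, let $Q_z$ be the law under which

$$(r,c)=\begin{cases}(1,0)&\text{with probability }\pi z/(1+z),\\(0,1)&\text{with probability }\pi/(1+z),\\(0,0)&\text{otherwise.}\end{cases}$$

Its ratio is $z$. Its expected cost is $\lambda(1+d/G)$ when $z=\rho$, and $\lambda$ when $z=\rho+d$. A second-order expansion gives

$$\mathrm{KL}(Q_\rho\|Q_{\rho+d})=\pi\,\mathrm{kl}\Big(\frac\rho G,\frac{\rho+d}{G+d}\Big)=(1+o(1))\frac{\lambda d^2}{2\rho G}.\tag{4}$$

In the first instance, arm 1 has reward $1$ and a Bernoulli cost with mean $1/(\rho+d^2)$. All other arms have law $Q_\rho$. For large $B$ this instance is in $\mathcal P_\lambda$, and arm 1 is its unique optimal arm. For $i\ge2$,

$$\mu_1^c-\mu_i^c=1/\rho-\lambda-o(1)=(1-o(1))\lambda G/\rho .$$

By (1) and (2), $E[Y]\le\varepsilon B+1$. Some arm $j\ge2$ therefore satisfies

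$$E[N_j]\le(1+o(1))\frac{\rho\,\varepsilon B}{\lambda G(K-1)}=(1+o(1))\frac{\rho G}{\lambda d^2}.\tag{5}$$

The second instance gives arm $j$ the law $Q_{\rho+d}$ and leaves the other arms unchanged. It also belongs to $\mathcal P_\lambda$.

Let $H=\{N_j\le\sqrt\varepsilon B\}$. Markov's inequality gives $P(H)=1-O(\sqrt\varepsilon)$. By (4) and (5), the left-hand side of (3) is at most $1/2+o(1)$. Also, $\mathrm{kl}(p,q)$ is at least $p\ln(1/q)$ minus the binary entropy of $p$, and this entropy tends to zero as $p\to1$. Hence

$$P'(H)\ge e^{-1/2}-o(1).$$

In the second instance, every arm other than $j$ has gap at least $d-d^2$. On $H$, those arms incur a total cost of at least $(1-\sqrt\varepsilon)B$. Optional stopping gives

$$E'[X]\ge(d-d^2)\sum_{i\ne j}\mu_i^cE'[N_i]\ge(d-d^2)(1-\sqrt\varepsilon)B\,P'(H).$$

The right-hand side is at least $(1-o(1))dB/\sqrt e$. Since $dB\to\infty$, (2) completes the proof. □

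Variable costs also limit punctuality itself, because the algorithm has to learn which arm is fastest. The next proof adapts the argument of Auer et al. (2002).

**Theorem 2.** *If $B\ge2K$ and $\varepsilon B<\sqrt{KB}/23-1$, no algorithm is $\varepsilon$-punctual on $\mathcal P_\lambda$.*

*Proof.* Every algorithm makes at least $n=\lfloor B\rfloor+1$ pulls. Let all arms be uniform on $\{(0,0),(0,1),(1,1)\}$. Some arm $j$ then receives at most $n/K$ of the first $n$ pulls in expectation.

Modify arm $j$ by moving probability $z=\sqrt{K/(32n)}\le1/8$ from $(0,0)$ to $(1,1)$. It becomes the unique optimal arm, and its expected cost exceeds all others by $z$.

The divergence per pull of $j$ is $-\frac13\ln(1-9z^2)\le4z^2$. The laws of the first $n$ pulls thus have divergence at most $1/8$, and total variation distance at most $1/4$ by Pinsker's inequality. In the modified instance, the other arms receive at least $n(1-1/K-1/4)\ge n/4$ pulls in expectation. So $E[Y]\ge zn/4\ge\sqrt{KB}/23$, whereas (1) and (2) require $E[Y]\le\varepsilon B+1$. □

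### The Elimination Steps

For the rest of this section, assume that

$$\frac{\ln B}{\sqrt B}\le\varepsilon\le(\ln B)^{-9}\tag{6}$$

and that $B$ is large. Put $h=(\varepsilon B)^{-1/2}\le B^{-1/4}$. Then

$$\omega(n_0)=O(h\ln^{3/2}B)=o(\gamma),\qquad\omega(n_1)=O(\eta h),\qquad\sqrt{B\ln B}\le\eta\,\varepsilon B.\tag{7}$$

Steps 1–5 make $O(B/u)$ pulls, so they cannot exhaust the budget.

Generate an independent infinite sequence of samples for each arm in each of the six steps. Call a sequence *accurate* if, for every $k$, the average reward and the average cost of its first $k$ samples are within $\omega(k)$ of their means. We use two events:

- $\mathcal E_0$ is the event that all sequences of Steps 1 and 3 are accurate.
- $\mathcal E\subseteq\mathcal E_0$ is the event that all sequences are accurate and $T\le3B/\lambda$.

By Hoeffding's inequality, a given coordinate of a given sequence violates accuracy with probability at most $\sum_k2(Bk)^{-2}$. Together with Lemma 1, this gives $P(\mathcal E^c)=O(B^{-2})$ and $E[T^2]=O(B^2)$. By the Cauchy–Schwarz inequality,

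$$E[T\,\mathbf 1_{\mathcal E^c}]=O(1).\tag{8}$$

For a set $S$ of arms, write $\rho_S=\max_{i\in S}\rho_i$ and $\mu_S=\max_{i\in S}\mu_i^c$.

**Lemma 2.** *Suppose that the sequences used by a call are accurate.*

*(a) In $\mathrm{Race}(S,n)$, every arm of ratio $\rho_S$ survives. An arm $i$ that survives $k$ cycles has $\rho_S-\rho_i\le16\omega(k)/\lambda^2$. If $\omega(n)\le\lambda/4$, the largest final lower endpoint lies in $[\rho_S-8\omega(n)/\lambda^2,\rho_S]$.*

*(b) If $\mathrm{Fast}(S)$ makes at most $3B/\lambda$ pulls, the sum of $\mu_S-\mu_i^c$ over these pulls is $O(\sqrt{B\ln B})$.*

*Proof.* (a) Each interval contains the true ratio, so the best arms survive. If $\omega=\omega(k)\le\lambda/4$, both endpoints are within

$$\frac{2\omega(1+\rho_i)}{\mu_i^c-2\omega}\le\frac{8\omega}{\lambda^2}$$

of $\rho_i$, which gives the other two claims. If $\omega>\lambda/4$, the gap bound follows from $\rho_S\le1/\lambda$.

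(b) An arm of expected cost $\mu_S$ is never removed. An arm pulled $k+1\ge2$ times survived cycle $k$, so $\mu_S-\mu_i^c\le4\omega(k)$. It contributes at most $1+4k\omega(k)=O(\sqrt{B\ln B})$. An arm pulled once contributes at most $1$. □

By Lemma 2 and (7), on $\mathcal E_0$ the set $A$ contains every optimal arm, and

$$\max_{i\in A}\Delta_i=O(h\ln^{3/2}B),\qquad\rho_F-O(\eta h)\le M\le\rho_F,\tag{9}$$

$$\lambda-\omega(n_0)\le\hat\lambda\le\min_{i\in A}\mu_i^c+\omega(n_0).\tag{10}$$

In particular, $\sigma^2=\Theta(1)$, $\delta=\Theta(h)$ and $\hat G\le(1+o(1))G(\lambda)$.

### The Sequential Test

Let $\tau_i$ be the number of pulls of arm $i$ in Step 4. In the next lemma, probabilities and expectations are conditional on the sequences of Steps 1 and 3.

**Lemma 3.** *Suppose that $\mathcal E_0$ holds. Let $i^*$ be an optimal arm, and write $\mu=\mu_{i^*}^c$.*

*(a) If $i^*\notin F$, then $(\rho^*-M)\,P(i^*\text{ fails})\le(1+\eta)^2\delta/\sqrt e$.*

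*(b) If $i^*\in F$, then every $i\in A\setminus F$ satisfies*

$$(\mu-\mu_i^c)^+E[\tau_i]\le(1+O(\eta))\,\hat G^2/\delta^2 ,$$

*and fails whenever its sequence in Step 4 is accurate.*

*Proof.* (a) Put $y=\rho^*-\ell$, so that $\rho^*-M=y+\delta/2$. If $y\le0$, the claim follows from $1/2<e^{-1/2}$.

Suppose that $y>0$. By (9), $y=O(h\ln^{3/2}B)$. An increment $V=r-\ell c$ of arm $i^*$ satisfies $V\ge-\ell$ and $E[V]=\mu y$. Since $V^2\le r+\ell^2c$, we have $E[V^2]\le\mu(\rho^*+\ell^2)$. Both $\rho^*$ and $\ell$ are at most $x+o(\eta)$, so

$$E[V^2]\le(1+\eta)\mu\sigma^2.\tag{11}$$

Take $\beta=2y/((1+\eta)^2\sigma^2)$. Then $e^{\beta\ell}\le1+\eta$, and Taylor's theorem gives

$$E[e^{-\beta V}]\le1-\beta\mu y+\tfrac12\beta^2e^{\beta\ell}E[V^2]\le1 .$$

The exponential of $-\beta$ times the running sum is therefore a nonnegative supermartingale. Its maximal inequality gives

$$P(i^*\text{ fails})\le e^{-\beta b}=e^{-z},\qquad z=\frac{y}{(1+\eta)^2\delta}.$$

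Finally, $y+\delta/2\le(1+\eta)^2\delta(z+1/2)$, and $\max_{z\ge0}(z+1/2)e^{-z}=e^{-1/2}$.

(b) Now $\rho_F=\rho^*$, so (9) gives $\rho_i\le M+O(\eta h)$. The increments of arm $i$ have mean

$$\mu_i^c(\rho_i-\ell)\le-(1-O(\eta))\,\mu_i^c\,\delta/2.\tag{12}$$

When the test ends, the running sum is at least $-b-\ell$. Since $b+\ell=(1+O(\eta))b$, Wald's identity yields

$$\mu_i^cE[\tau_i]\le(1+O(\eta))\,\sigma^2/\delta^2 .$$

It remains to show that

$$(\mu/\mu_i^c-1)\,\sigma^2\le(1+O(\eta))\,\hat G^2.\tag{13}$$

We have $\mu\le1$ and $\mu M\le\mu\rho^*\le1$, so $\mu\le1/x$. The left-hand side of (13) is thus at most

$$(1/\mu_i^c-x)(1+x)\le\Big(\frac{1+1/\mu_i^c}{2}\Big)^2,$$

and (10) gives (13).

For the last claim, suppose that the sequence is accurate. By (12), the average of its first $n_1$ increments is at most $-\lambda\delta/3+(1+\ell)\omega(n_1)$. By (7), this is at most $-\lambda\delta/4$. Since $b/n_1=O(h/u)=o(\delta)$, the sum is below $-b$ by pull $n_1$. □

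### Bounds for RTC-BV

**Theorem 3.** *Suppose that (6) holds. For all $B\ge B_0(K,\lambda)$, RTC-BV is $\varepsilon$-punctual on $\mathcal P_\lambda$. Its regret on every instance in $\mathcal P_\lambda$ is at most*

$$(1+o(1))\,G(\lambda)\sqrt{\frac{(K-1)B}{e\,\varepsilon}}.$$

*On each fixed instance its regret is $O(\ln B)$. If that instance has a unique optimal arm, then also $E[t_a(B)]=B/\mu_{i^*}^c+O(\ln B)$.*

*Proof.* Fix any optimal arm $i^*$ and put $\mu=\mu_{i^*}^c$. Let $X_s$ and $Y_s$ be the contributions of Step $s$ to the loss and the delay. By (8), the event $\mathcal E^c$ contributes $O(1)$ to the expectation of each.

*Regret.* The target is of order $Bh=\sqrt{B/\varepsilon}$. On $\mathcal E$, Lemma 2(a) gives $X_1=O(\sqrt{n_0\ln B})=o(Bh)$. Steps 2–5 make $O(B/u)$ pulls, all in $A$. By (9), their loss is $O(Bh\ln^{3/2}B/u)=o(Bh)$.

Applying optional stopping conditionally on the history before Step 6 gives

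$$E[X_6]\le(B+1)\,E\Big[\max_{i\in C}\Delta_i\Big].$$

On $\mathcal E$, if $i^*\in F$ or some arm passes, the race that produced $C$ included $i^*$. Then $\max_{i\in C}\Delta_i=O(\eta h)$. Otherwise $i^*\notin F$ and $i^*$ failed, and

$$\max_{i\in C}\Delta_i\le\rho^*-\rho_F+O(\eta h)\le\rho^*-M+O(\eta h).$$

Lemma 3(a) and the bound on $\hat G$ now give

$$E\Big[\max_{i\in C}\Delta_i\Big]\le(1+o(1))\,G(\lambda)\sqrt{(K-1)/e}\;h .$$

The regret bound follows from (2).

*Punctuality.* On $\mathcal E$, Lemma 2(b) gives

$$Y_2\le-(\mu_A-\mu)\frac Bu+O(\sqrt{B\ln B}),\qquad Y_6\le(\mu-\mu_C)^+\frac{3B}{\lambda}+O(\sqrt{B\ln B}),\tag{14}$$

where $\mu_A\ge\mu$. We consider two cases on $\mathcal E$.

Suppose first that $i^*\notin F$. By the definition of $F$ and (7), $\mu_A-\mu\ge\gamma/2$. Hence

$$Y_2\le-\frac{B}{2\ln^6B}+O(\sqrt{B\ln B}).$$

Steps 1, 3, 4 and 5 contribute $O(n_1)=O(B/\ln^7B)$. If Step 5 is run, then $i^*\in C$, so $\mu_C\ge\mu$. If it is not, every $j\in C$ lies in $F$ and has $\hat c_j>\hat c_{i^*}$, so $\mu-\mu_C\le2\omega(n_0)$. In both situations, $Y_6=O(B^{3/4}\ln^{3/2}B)$ as an upper bound. The saving in Step 2 exceeds all the other terms, and $Y\le0$.

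Suppose next that $i^*\in F$. Then $Y_1\le Kn_0=O(\varepsilon B/u)$. Every $j\in F$ has $\mu-\mu_j^c\le2\gamma$, so $Y_3\le2\gamma Kn_1=O(\varepsilon B/u)$. By Lemma 3(b), no arm passes. Thus Step 5 is skipped and $i^*\in C$. By (14) and (7), $Y_2+Y_6\le O(\eta\varepsilon B)$. In this case, therefore,

$$Y\le\sum_{i\in A\setminus F}(\mu-\mu_i^c)^+\tau_i+O(\eta\varepsilon B).$$

The sum is nonnegative and has at most $K-1$ terms. We may bound its expectation on the larger event $\mathcal E_0\cap\{i^*\in F\}$, where Lemma 3(b) applies. Since $(K-1)\hat G^2/\delta^2=\varepsilon B/(1+\sqrt\eta)^2$, the two cases give

$$E[Y]\le\frac{1+O(\eta)}{(1+\sqrt\eta)^2}\,\varepsilon B+O(\eta\varepsilon B)\le\varepsilon B-1$$

for large $B$. By (2), this proves (1).

*Fixed instances.* On $\mathcal E$, Lemma 2(a) shows that an arm with $\Delta_i>0$ survives at most $512\ln B/(\lambda^4\Delta_i^2)$ cycles of Step 1. For large $B$ this is less than $n_0$, so the arm is removed in that step. By (8), $E[N_i]=O(\ln B)$. Both remaining claims follow from (2). □

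Theorems 1 and 3 together give the formula in the abstract. RTC-BV does not take $\lambda$ as input, so it is asymptotically optimal for every fixed $\lambda\le1/3$ at once. The prior knowledge that separates UCB-BV1 from UCB-BV2 has no first-order value on this frontier.

Theorem 1 also limits the uniform improvement of the two conclusions of Ding et al. (2013). An algorithm with worst-case regret $O(\sqrt B)$ must, on some instance, exceed the stopping time of the best arm by $\Omega(B)$ in expectation. Moreover, the worst-case regret and the worst-case excess stopping time cannot both be $o(B^{2/3})$. RTC-BV with $\varepsilon=B^{-1/3}$ makes both $O(B^{2/3})$.

## Discussions

Fixed costs are a special case of variable costs, and the same method measures how much easier they are. Let $\mathcal P_\lambda^{\mathrm F}\subset\mathcal P_\lambda$ consist of the instances with deterministic costs. If costs are restricted to multiples of $1/m$, assume that $\lambda$ is such a multiple.

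**Corollary 1.** *Fix $K\ge2$ and $\lambda\le1/3$, and suppose that (6) holds. Among algorithms that are $\varepsilon$-punctual on $\mathcal P_\lambda^{\mathrm F}$, the smallest worst-case regret over $\mathcal P_\lambda^{\mathrm F}$ is*

$$(1+o(1))\,\frac{1-\lambda}{\sqrt\lambda}\sqrt{\frac{(K-1)B}{e\,\varepsilon}}.$$

*Proof.* For the lower bound, put $G=(1-\lambda)/\sqrt\lambda$ and $d=G\sqrt{(K-1)/(\varepsilon B)}$. Let arm 1 have reward and cost $1$. Let the other arms have cost $\lambda$ and Bernoulli rewards with mean $\lambda(1-d^2)$. Punctuality gives an arm $j\ge2$ with

$$E[N_j]\le(1+o(1))\frac{G^2}{(1-\lambda)d^2}.$$

Raise its mean reward to $\lambda(1+d)$. The divergence per pull is $(1+o(1))\lambda d^2/(2(1-\lambda))$, so the left-hand side of (3) is at most $1/2+o(1)$. The rest of the proof of Theorem 1 applies unchanged.

For the upper bound, run RTC-BV with $\hat G=(1-\hat\lambda)/\sqrt{\hat\lambda}$ and $\sigma^2=(1-\hat\lambda)x$. The costs are now observed exactly, so $\lambda\le\hat\lambda\le\min_{i\in A}\mu_i^c$. Hence $\hat G\le G$, and both $\hat G$ and $\sigma^2$ remain $\Theta(1)$. Beyond these facts, their definitions were used only to prove (11) and (13).

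For (11), a reward in $[0,1]$ with mean $\mu\rho^*$ has variance at most $\mu\rho^*(1-\mu\rho^*)$. Since $\hat\lambda\le\min\{\mu,1/3\}$,

$$E[V^2]\le\mu\rho^*(1-\hat\lambda\rho^*)+y^2\le\mu(1-\hat\lambda)\max\{1,\rho^*\}+y^2\le(1+\eta)\mu\sigma^2.$$

For (13), the bound $\mu\le1/x$ gives

$$(\mu/\mu_i^c-1)\sigma^2\le(1/\hat\lambda-x)(1-\hat\lambda)\le\hat G^2.\qquad\square$$

In the range (6), allowing the costs to vary therefore multiplies the optimal regret by a factor that tends to $(1+\lambda)/(2\sqrt\lambda(1-\lambda))$. For small $\lambda$, this is about $1/(2\sqrt\lambda)$.

## Conclusions and Future Work

We have determined the minimax regret of punctual algorithms for MAB-BV, including its constant, for fixed $K\ge2$, fixed $\lambda\le1/3$ and $\varepsilon$ in the range (6). The optimum is attained without knowledge of $\lambda$, and is compatible with logarithmic regret on each fixed instance. The results are asymptotic. We have not optimized the powers of $\ln B$ or tested the algorithm numerically.

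Three questions remain. First, the lower end of (6) is a factor of order $\ln B$ above the impossibility threshold of Theorem 2, and the upper end excludes constant $\varepsilon$. Second, our lower bound for variable costs uses dependence between reward and cost, and the constant may be smaller when they are independent. Third, our algorithms must spend the whole budget. Allowing them to quit early would give another way to exchange reward for time.

## References

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Badanidiyuru, A.; Kleinberg, R.; and Slivkins, A. 2018. Bandits with knapsacks. *Journal of the ACM* 65(3).

Cayci, S.; Eryilmaz, A.; and Srikant, R. 2020. Budget-constrained bandits over general cost and reward distributions. In *AISTATS*. arXiv:2003.00365.

Chen, Y., and Lu, J. 2026. Bandit allocational instability. arXiv:2602.07472.

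Ding, W.; Qin, T.; Zhang, X.-D.; and Liu, T.-Y. 2013. Multi-armed bandit with budget constraint and variable costs. In *AAAI*.

Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7:1079–1105.

Heyden, M.; Arzamasov, V.; Fouché, E.; and Böhm, K. 2024. Budgeted multi-armed bandits with asymmetric confidence intervals. In *KDD*. arXiv:2306.07071.

Kaufmann, E.; Cappé, O.; and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17(1):1–42.

Lattimore, T. 2015. The Pareto regret frontier for bandits. In *Advances in Neural Information Processing Systems*. arXiv:1511.00048.

Sinha, D.; Sankararaman, K. A.; Kazerouni, A.; and Avadhanula, V. 2021. Multi-armed bandits with cost subsidy. In *AISTATS*. arXiv:2011.01488.

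Tran-Thanh, L.; Chapman, A.; Munoz de Cote, E.; Rogers, A.; and Jennings, N. 2010. Epsilon-first policies for budget-limited multi-armed bandits. In *AAAI*, 1211–1216.

Wald, A. 1945. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16(2):117–186.

Xia, Y.; Li, H.; Qin, T.; Yu, N.; and Liu, T.-Y. 2015. Thompson sampling for budgeted multi-armed bandits. In *IJCAI*. arXiv:1505.00146.
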